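\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gl}{\gamma_{\rm loc}}
\newcommand{\gb}{\gamma_{\rm glob}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\curv}{curv}

\title{From Local to Global Error Bounds for Conic Programs\\ with Gaussian Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local linear convergence of operator splitting methods rests on an error bound that holds in a neighborhood of unspecified size. We show that, for random constraints, a good local error bound extends to a ball as large as the solution itself. The cone is any proper cone in dimension $N$. The constraint matrix is Gaussian with between $\tau N$ and $(1-\tau)N$ rows, and the remaining data are generated from fixed, well-centered, strictly feasible points. Let $\gl$ and $\gb$ be the error-bound constants of the optimality system at the solution and on a ball of radius $\sqrt N$ around it. First, we prove that $\gb\ge\vartheta\gl^2-O(\sqrt{\log N/N})$ with probability $1-O(\vartheta^{3/4}+1/N)$. No strict complementarity, facial growth, smoothness or symmetry is assumed. Second, we determine the order of both constants. If an explicit curvature statistic of the cone is of order $\kappa N$ with high probability, and $\kappa$ exceeds a large multiple of $\sqrt{\log N/N}$, then both are of order $\kappa$. Restarted PDHG and ADMM then reach relative accuracy $\epsilon$ from the origin in $O(\kappa^{-1}\log(1/\epsilon))$ iterations. We estimate the statistic for semidefinite cones, $p$-norm cones, and products containing second-order, exponential or power cones.
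\end{abstract}

\section{Introduction}
Let $\mathbf E$ be a Euclidean space of dimension $N$, let $\K\subset\mathbf E$ be a proper cone, and let $A:\mathbf E\to\R^m$ be linear. We study the primal-dual pair
\begin{equation}\label{eq:pd}\tag{P-D}
\min\{\ip cx: Ax=b,\ x\in\K\},\qquad \max\{-\ip by: s=c+A^\top y\in\K^*\}.
\end{equation}
Its saddle points $z=(x,y)$ are the zeros of $\mathcal F(x,y)=(c+A^\top y+N_\K(x),\ b-Ax)$, where $N_\K$ is the normal cone. When there is exactly one zero $z_\star$, put
\[
\gl=\liminf_{z\to z_\star}\frac{\dist(0,\mathcal F(z))}{\|z-z_\star\|},\qquad
\gb=\inf_{z\ne z_\star}\frac{\dist(0,\mathcal F(z))}{\min\{\|z-z_\star\|,\sqrt N\}}.
\]
Otherwise put $\gl=\gb=0$. In the normalization used below, $\|z_\star\|$ is of order $\sqrt N$. The constant $\gl$ controls the final phase of the primal-dual hybrid gradient method (PDHG) and the alternating direction method of multipliers (ADMM). The constant $\gb\le\gl$ controls the whole run.

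The final phase is well understood. For semidefinite programs, ADMM \cite{KJY} and PDHG \cite{Jiang} converge linearly near a strictly complementary limit. Ding, Lu and Yang \cite{DLY} extended this to general cones. They derive a local error bound from strict complementarity and quadratic facial violation (QFV), passing through quadratic growth of the two augmented Lagrangians. Their results quantify neither the constant nor the neighborhood, and long slow phases do occur \cite{KY}. In fact, $\gl$ alone says nothing about $\gb$. For $\K=\R^2_+$, $A=(1,1)$, $b=1$ and $c=(1,1+\epsilon)$, we have $\gl=1$, while the point $x=(0,1)$, $y=-1$ shows that $\gb\le\epsilon$.

Known global guarantees are of two kinds. Deterministic ones depend on the level sets of the instance \cite{XF} or on the trajectory \cite{DY}. Probabilistic ones use special structure. They give polynomial bounds for linear programs with a planted solution \cite{Xiong} and for perturbed matrix games \cite{AS}, and essentially dimension-free bounds for recovering a planted signal \cite{ORS,DW}. For general cones with random data, feasibility and the distribution of the solution have been studied \cite{AB,ALMT}, but we know of no estimate of $\gb$. This leaves the following question.
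\begin{center}
\textit{On a typical program over a general cone, how far from the solution does the local error bound extend,\\ and which property of the cone determines its constant?}
\end{center}

\paragraph{Our contribution} We answer this question when $A$ is Gaussian, $m/N$ stays away from $0$ and $1$, and $b,c$ are generated from fixed well-centered interior points (Assumption~\ref{ass:model}). The solution is not planted: it depends on $A$.
\begin{itemize}
\item \textbf{A local-to-global principle.} The following result (Theorem~\ref{thm:ltg}) places no condition on the faces of the cone.
\begin{thm*}[Informal]
In this model, $\gb\ge\vartheta\gl^2-O(\sqrt{\log N/N})$ with probability $1-O(\vartheta^{3/4}+1/N)$. If $m$ is also drawn uniformly at random, then $\gl^2$ can be replaced by $\gl/\log N$.
\end{thm*}
\item \textbf{The order of the constants.} Let $J$ be the Jacobian of the projection onto $\K$ at a shifted Gaussian point. Suppose $\tr J(I-J)$ is of order $\kappa N$ with high probability, where $\kappa$ exceeds a large multiple of $\sqrt{\log N/N}$. Then $\gl$ and $\gb$ are both of order $\kappa$ (Theorem~\ref{thm:order}), which gives global iteration bounds (Corollary~\ref{cor:alg}). Polyhedral cones satisfy QFV on every face, yet for them $\gl=O(\sqrt{\log N/N})$.
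\item \textbf{A substitute for facial analysis.} We bound the Gaussian width of the directions in which complementarity grows slowly, at all distances up to $\sqrt N$ at once. The argument rotates a Gaussian point along a circle and applies a maximal inequality. A density estimate then transfers the bound to the true solution.
\end{itemize}
Several tools are borrowed. Gaussian comparison for random convex programs is developed in \cite{Gordon,Stojnic,TOH}. Our density estimate is a Kac--Rice computation \cite{AW}, related to the changes of variables in \cite{ST,AS} and to the kinematic formulas in \cite{AB}. The rotation is the one in the Maurey--Pisier proof of Gaussian concentration \cite{Pisier}.

\paragraph{Paper organization} Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:transfer} compares the solution with a Gaussian point, and Section~\ref{sec:growth} proves quadratic growth at such a point. Section~\ref{sec:main} contains the main theorems and their algorithmic consequences. Section~\ref{sec:cones} treats specific cones, and Section~\ref{sec:conclusion} concludes.

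\section{Preliminaries}\label{sec:prelim}
This section introduces the random model, the curvature statistic, and the probabilistic facts that we quote.

\paragraph{Notation} We write $P_V$ and $P_V^\perp$ for the projections onto a subspace $V$ and onto its orthogonal complement. For a vector $u\neq0$, let $\hat u=u/\|u\|$ and $P_u^\perp=I-\hat u\hat u^\top$. The vectors $g,g'$ are independent standard Gaussians in $\mathbf E$. A \emph{Gaussian matrix} has independent $\mathcal N(0,1/N)$ entries.

\begin{ass}[Random model]\label{ass:model}
Fix $\tau\in(0,1/4]$ and $M\ge1$. The matrix $A$ is Gaussian with $\tau N\le m\le(1-\tau)N$. The right-hand side is $b=Ax^\circ$ and the cost vector is $s^\circ$. Here $x^\circ\in\operatorname{int}\K$ and $s^\circ\in\operatorname{int}\K^*$ are deterministic and \emph{well centered}: $\|x^\circ\|,\|s^\circ\|\le\sqrt N$, $\ip{x^\circ}{s^\circ}\ge N/M$, and
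\begin{equation}\label{eq:center}
\max\{\E\dist(x^\circ+rg,\K),\ \E\dist(s^\circ+rg,\K^*)\}\le Mr^2\sqrt N\qquad\text{for all }r>0.
\end{equation}
\end{ass}

Assumption~\ref{ass:model} is in force throughout. From now on $c,C>0$, and the constants in $O(\cdot)$, depend only on $\tau$ and $M$ and may change from line to line. We may assume $N\ge C$. We put $\Lambda=\sqrt{N\log N}$ and $\epsilon_N=\Lambda/N$. Measurability refers to completed measures.

\begin{rem}[Well-centered points]\label{rem:center}
Let $\nu=\inf\{r\ge0:rx^\circ+g\in\K\}$. Then $\dist(x^\circ+rg,\K)\le(r\nu-1)_+\|x^\circ\|\le r^2\nu^2\|x^\circ\|/4$. For a product cone this applies to each factor, and likewise to the dual. Hence \eqref{eq:center} holds whenever $\E\nu^4$ is bounded for every factor. Examples are $n\times n$ matrices with smallest eigenvalue of order $\sqrt n$, and blocks of bounded dimension whose distance from the boundary is bounded below.
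\end{rem}

\paragraph{Curvature} For $h\in\mathbf E$, let $x(h)$ be the projection of $h$ onto $\K$ and let $s(h)=x(h)-h$. By Moreau's decomposition, this parametrizes all pairs $x\in\K$, $s\in\K^*$ with $\ip xs=0$. Both maps are nonexpansive. The Jacobian $J=J(h)$ of $x(\cdot)$ exists almost everywhere and is symmetric, with eigenvalues $\mu_i\in[0,1]$. Define
\[
\curv(h)=\tr J(I-J),\qquad p_m(h)=\sum_{|S|=m}\prod_{i\in S}\mu_i\prod_{i\notin S}(1-\mu_i).
\]
A principal curvature $k$ of $\partial\K$ at $x(h)$ gives the eigenvalue $1/(1+k\|s(h)\|)$. For a polyhedral cone, $\curv=0$ almost everywhere. The number $p_m(h)$ is a point probability of a sum of independent Bernoulli variables. The characteristic function of that sum has modulus at most $\exp(-2\curv(h)\sin^2(\xi/2))$, so Fourier inversion gives
\begin{equation}\label{eq:pm}
p_m(h)\le\min\{1,\ C\curv(h)^{-1/2}\}.
\end{equation}

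\paragraph{Probabilistic tools} We freely use concentration of Lipschitz functions and quadratic forms, and the standard bounds on extreme singular values of Gaussian matrices \cite{Vershynin}. We also use three further facts.
\begin{itemize}
\item[(F1)] \emph{Gordon's comparison} \cite{Gordon,TOH}. Let $G$ be a Gaussian matrix with $k$ rows, $T$ a subset of its domain, $\psi$ a continuous function, and $\xi$ a standard Gaussian in $\R^k$ independent of $g$. Then
\[
\Prb\big(\exists v\in T:\sqrt N\|Gv\|<\psi(v)\big)\le2\,\Prb\big(\exists v\in T:\|\xi\|\|v\|-\ip gv<\psi(v)\big).
\]
We apply this to uniformly random subspaces $V=\range G^\top$, using $\|Gv\|\le\|G\|\|P_Vv\|$.
\item[(F2)] \emph{Maximal inequalities.} The rotations $(g_\varphi,g'_\varphi)=(g\cos\varphi+g'\sin\varphi,\ g'\cos\varphi-g\sin\varphi)$ preserve the law of $(g,g')$. For a set $D$ of pairs, let $D_\theta$ be the fraction of $\varphi\in[0,\theta]$ with $(g_\varphi,g'_\varphi)\in D$. For $\vartheta>0$,
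\[
\Prb\big(\sup\nolimits_\theta D_\theta>\vartheta\big)\le\Prb(D)/\vartheta,\qquad \Prb\big(D\cap\{\inf\nolimits_\theta D_\theta<\vartheta\}\big)\le\vartheta .
\]
These follow from the maximal ergodic theorem \cite{Petersen} applied to $1_D-\vartheta$ and to $\vartheta-1_D$.
\item[(F3)] \emph{Small singular values} \cite{Szarek}. For an $n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries and $d\le n/2$, the $d$-th smallest singular value is at most $Cd/n$ with probability at least $1-Ce^{-cd^2}$.
\end{itemize}

\section{Comparison of the optimal solution with a Gaussian point}\label{sec:transfer}
In this section we bound the joint law of the rescaled solution and of $\range A^\top$ by an explicit Gaussian model. We first locate the solution up to constant factors.

\begin{lem}\label{lem:apriori}
There is an event $\Omega$ of probability at least $1-Ce^{-cN}$ on which the singular values of $A$ lie in $[c,3]$ and every optimal triple satisfies
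\[
\|x_\star-x^\circ\|,\ \|s_\star-s^\circ\|,\ \|y_\star\|\in[c\sqrt N,C\sqrt N],\qquad \ip{x_\star}{s^\circ},\ \ip{x^\circ}{s_\star}\ge cN.
\]
\end{lem}
\begin{proof}
Strict feasibility gives existence of optimal triples. They satisfy $\ip{x_\star}{s^\circ}+\ip{x^\circ}{s_\star}=\ip{x^\circ}{s^\circ}\le N$. Fix constants $\alpha>0$ and $0<r\le\sqrt\tau/(4M)$. Outside an exponentially small event, $\dist(s^\circ-rg,\K^*)\le2Mr^2\sqrt N$ and $|\ip g{x^\circ}|\le rN$. Then each $x\in\K$ with $\ip x{s^\circ}\le\alpha N$ has $r\ip gx\le\alpha N+2Mr^2\sqrt N\|x\|$, so
\[
\ip g{x-x^\circ}\le\tfrac12\sqrt{\tau N}\|x-x^\circ\|+(\alpha/r+3Mr)N .
\]
By (F1), outside an exponentially small event, each such $x$ that is feasible satisfies
\[
\|x-x^\circ\|\le4\tau^{-1/2}(\alpha/r+3Mr)\sqrt N.
\]
Taking $\alpha=1$ gives $\|x_\star-x^\circ\|\le C\sqrt N$. Now take $\alpha=r^2$ with $r$ small. The last display then contradicts $\sqrt N\|x-x^\circ\|\ge\ip{x^\circ-x}{s^\circ}\ge(1/M-r^2)N$. Hence $\ip{x_\star}{s^\circ}\ge cN$.

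The dual bounds follow in the same way, since $s_\star-s^\circ$ is orthogonal to the uniformly random subspace $\ker A$. Finally, use $\ip{x^\circ}{s_\star}\le\|x_\star-x^\circ\|\|s_\star\|$, its dual counterpart, and $A^\top y_\star=s_\star-s^\circ$.
\end{proof}

Rescaling $x^\circ$ and $s^\circ$ by positive factors rescales $x_\star$ and $(y_\star,s_\star)$ by the same factors. If the factors lie in $[c,C]$, then $\gl$ and $\gb$ change by bounded factors. We use this freedom to normalize the solution.

Fix a large constant $C_*$ and let $\mathcal T=(N^{-1/2}\mathbb Z)^2\cap[1/C_*,C_*]^2$. For $t\in\mathcal T$ and $h\in\mathbf E$ write
\[
\bar x=t_1x^\circ,\quad \bar s=t_2s^\circ,\quad a_t=\bar x-\bar s,\quad u=x(h)-\bar x,\quad w=s(h)-\bar s,
\]
so that $u-w=h-a_t$. Let $\Prb_t$ and $\E_t$ refer to $h=a_t+g$. The \emph{cell} $\mathcal S_t$ consists of all $h$ with
\begin{equation}\label{eq:cell}
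\big|\|u\|-\sqrt m\big|,\ \ \big|\|w\|-\sqrt{N-m}\big|,\ \ \frac{|\ip uw|}{\sqrt N}\le C_*,\qquad \ip{x(h)}{\bar s},\ \ip{\bar x}{s(h)}\ge \frac N{C_*}.
\end{equation}
Put $\lambda(h)=(\ip{x(h)}{\bar s}+\ip{\bar x}{s(h)})/\ip{\bar x}{\bar s}$. For every $\lambda$,
\begin{equation}\label{eq:lambda}
\ip{x(h)-\lambda\bar x}{s(h)-\lambda\bar s}=\lambda(\lambda-\lambda(h))\ip{\bar x}{\bar s}.
\end{equation}
Thus, on $\mathcal S_t$, the vectors $\tilde u=x(h)-\lambda(h)\bar x$ and $\tilde w=s(h)-\lambda(h)\bar s$ are orthogonal and lie within $O(1)$ of $u$ and $w$. Let $Z=\{\tilde u,\tilde w\}^\perp$. For an $(m-1)$-dimensional subspace $V\subset Z$, put $W=\R\tilde w\oplus V$.

We say that $(t,h,V)$ \emph{represents} $A$ if $h\in\mathcal S_t$ and $\range A^\top=W$. In that case $(x(h),s(h))$ is optimal for the rescaled program generated by $\lambda(h)\bar x$ and $\lambda(h)\bar s$. Define the weight
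\[
\omega_t(h)=\sqrt N\,p_m(h)\exp\big(|\ip{h-a_t}{a_t}|/\sqrt N\big)\,1_{\mathcal S_t}(h).
\]

\begin{prop}[Transfer]\label{prop:transfer}
For each $t\in\mathcal T$, let $\mathcal B_t$ be a measurable set of pairs $(h,V)$. Let $\pi_t(h)$ be the probability that $(h,V)\in\mathcal B_t$ when $V\subset Z$ is uniformly random. The probability that $\Omega$ holds and $A$ has no representation with $(h,V)\notin\mathcal B_t$ is at most
\[
C\sum_{t\in\mathcal T}\E_t\big[\omega_t\min\{1,N\sqrt{\pi_t}\}\big].
\]
\end{prop}

\begin{proof}
We perturb the optimality system so that its solution has a density, bound this density uniformly in the perturbation, and pass to the limit.

\paragraph{Perturbation} Let $\lambda$ be uniform on $[1,1+N^{-1/2}]$ and let $\xi\in\R^m$, $\zeta\in\mathbf E$ be standard Gaussians, all independent of each other and of $A$. Consider the program with right-hand side $\lambda Ax^\circ+\varepsilon\xi$ and cost $\lambda s^\circ-\varepsilon\zeta$. Select its saddle point of least norm when one exists, with triple $(x,y',s)$.

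On $\Omega$, this program and its dual are strictly feasible for small $\varepsilon$. The selected triples stay bounded as $\varepsilon\to0$, and their cluster points are $\lambda$ times optimal triples of \eqref{eq:pd}. For $t\in\mathcal T$, put $h=t_1x-t_2s$ and $y=t_2y'$. Within this proof only, write $u=x(h)-\lambda\bar x$ and $w=s(h)-\lambda\bar s$. Then
\begin{equation}\label{eq:Phi}
\Phi(h,y):=(Au,\ A^\top y-w)=\varepsilon(t_1\xi,\ t_2\zeta).
\end{equation}
Let $\mathcal E_{t,\varepsilon}$ be the event that $\|A\|\le3$ and the selected solution satisfies
\begin{equation}\label{eq:region}
h\in\mathcal S_t,\qquad|\ip uw|\le1,\qquad c\sqrt N\le\|y\|\le C\sqrt N .
\end{equation}
By Lemma~\ref{lem:apriori}, if the constants are chosen with room to spare, every outcome with $A\in\Omega$ lies in $\bigcup_t\mathcal E_{t,\varepsilon}$ for all small $\varepsilon$.

Choose isometries $Q_y:\R^{m-1}\to y^\perp$ measurably, and put $G=Q_y^\top AP_u^\perp+\xi'\hat u^\top$ with an independent $\xi'\sim\mathcal N(0,I/N)$. For fixed $(\lambda,h,y)$, the matrix $G$ is Gaussian and independent of $(Au,A^\top y)$.

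Let $\mathcal B$ be a Borel set of pairs $(h,G)$, and let $\pi(h)$ be the Gaussian measure of its section at $h$. Let $\varrho$ be the density of the right side of \eqref{eq:Phi}. The area formula for the Lipschitz map $\Phi$ gives
\begin{equation}\label{eq:area}
\Prb(\mathcal E_{t,\varepsilon},(h,G)\in\mathcal B)\le\E\int_{\eqref{eq:region}}1_{\{\|A\hat u\|,\|A^\top\hat y\|\le3\}}\,1_{\mathcal B}(h,G)\,|\det D\Phi|\,\varrho(\Phi)\,dy\,dh .
\end{equation}

\paragraph{The determinant} The derivative $D\Phi$ has block rows $(AJ,\ 0)$ and $(I-J,\ A^\top)$. Let $A_S$ be the restriction of $A$ to the span of the eigenvectors of $J$ indexed by $S$. A Schur complement, the Cauchy--Binet formula and continuity in $J$ give
\[
|\det D\Phi|=\sum_{|S|=m}\det(A_S)^2\prod_{i\in S}\mu_i\prod_{i\notin S}(1-\mu_i).
\]
Condition on $(Au,A^\top y)$ with $\|A\hat u\|,\|A^\top\hat y\|\le3$. Take an orthonormal basis of $\R^m$ that starts with $\hat y$. Take one of the domain of $A_S$ whose last $m-1$ vectors are orthogonal to $u$. Then
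\[
A_S=\begin{pmatrix}p_0&p^\top\\ q&H\end{pmatrix},\qquad \det A_S=p_0\det H-p^\top\operatorname{adj}(H)\,q .
\]
The first row is fixed and has norm at most $3$. The block $H$ is Gaussian, and $q$ is independent of $H$ with $\E\|q\|^4\le C$. By rotation invariance, $|p^\top\operatorname{adj}(H)q|$ is distributed as $\|p\|\|q\|$ times the absolute value of a minor of $H$ of order $m-2$.

A Gaussian determinant of order $k$ has second moment $k!/N^k$ and fourth moment $k!(k+2)!/(2N^{2k})$. Hence $\det(A_S)^2$ has conditional mean at most $Cm!/N^m$ and conditional $L^2$ norm at most $CNm!/N^m$. By the Minkowski and Cauchy--Schwarz inequalities and Stirling's formula, the conditional mean of $1_{\mathcal B}|\det D\Phi|$ is at most
\begin{equation}\label{eq:det}
C\sqrt N\Big(\frac m{eN}\Big)^m p_m(h)\min\{1,N\sqrt{\pi(h)}\}.
\end{equation}

\paragraph{The density} The mean of $\varrho(\Phi)$ over $A$ is the density of $(Au-\varepsilon t_1\xi,\ A^\top y-\varepsilon t_2\zeta)$ at $(0,w)$. This vector has three independent parts: the part of the first block orthogonal to $y$, the part of the second block orthogonal to $u$, and the two remaining coordinates. Given that the first of these two coordinates vanishes, the second is centered with variance of order $\varepsilon^2$. With $\alpha=\|u\|/\sqrt N$, $\beta=\|y\|/\sqrt N$ and $\varepsilon\le1/N$, the density on \eqref{eq:region} is therefore at most
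\begin{equation}\label{eq:three}
C(2\pi\alpha^2)^{-m/2}\cdot(2\pi\beta^2)^{-N/2}e^{-\|w\|^2/(2\beta^2)}\cdot\varepsilon^{-1}e^{-c\ip uw^2/(\varepsilon^2N)} .
\end{equation}
If $r=\sqrt k+O(1)$ and $k\ge\tau N$, then $(r^2/k)^{-k/2}\le Ce^{(k-r^2)/2}$. So the first factor is at most $C(2\pi m/(eN))^{-m/2}e^{-\|u\|^2/2}$. The integral of the second factor over $y\in\R^m$ is
\[
(2\pi)^{-N/2}(\pi N)^{m/2}\frac{\Gamma((N-m)/2)}{\Gamma(m/2)}\Big(\frac{\|w\|^2}2\Big)^{-(N-m)/2}\le C(2\pi)^{-N/2}\Big(\frac{2\pi eN}m\Big)^{m/2}e^{-\|w\|^2/2}.
\]
The product of these two bounds with $(m/(eN))^m$ is $C(2\pi)^{-N/2}e^{-(\|u\|^2+\|w\|^2)/2}$. Uniformly in $\lambda$,
\[
\|u\|^2+\|w\|^2\ge\|h-\lambda a_t\|^2-2\ge\|h-a_t\|^2-2|\ip{h-a_t}{a_t}|/\sqrt N-2 .
\]
By \eqref{eq:lambda}, $|\ip uw|\ge cN|\lambda-\lambda(h)|$. The third factor in \eqref{eq:three} thus has mean at most $C$ over $\lambda$. Substituting these estimates and \eqref{eq:det} into \eqref{eq:area} yields
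\begin{equation}\label{eq:uniform}
\Prb(\mathcal E_{t,\varepsilon},(h,G)\in\mathcal B)\le C\,\E_t\big[\omega_t\min\{1,N\sqrt\pi\}\big].
\end{equation}

\paragraph{Removing the perturbation} The laws of $(A,\lambda,h,y,G)$ restricted to $\mathcal E_{t,\varepsilon}$ are tight. Let $\nu_t$ be their weak limits along a common sequence $\varepsilon\to0$. The bound \eqref{eq:uniform} passes to $\nu_t$ for open $\mathcal B$, and then for measurable $\mathcal B$ by outer regularity. By Fatou's lemma, the $A$-marginal of $\sum_t\nu_t$ dominates the law of $A$ restricted to $\Omega$.

On the support of $\nu_t$ we have $h\in\mathcal S_t$, $Au=0$, $A^\top y=w$ and
\[
A^\top A=P_u^\perp G^\top GP_u^\perp+ww^\top/\|y\|^2 .
\]
In particular $\ip uw=0$, so $\lambda=\lambda(h)$. Hence, for $A\in\Omega$, the triple $(t,h,V)$ with $V=P_Z(\range G^\top)$ represents $A$. For fixed $h$ and Gaussian $G$, this subspace $V$ is uniformly random. Apply the bound on $\nu_t$ to $\mathcal B=\{(h,G):(h,V)\in\mathcal B_t\}$ and sum over $t$.
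\end{proof}

The grid $\mathcal T$ has order $N$ points. The next lemma shows that summing over it costs only a constant.

\begin{lem}\label{lem:cells}
We have $\sum_{t\in\mathcal T}\Prb_t(\mathcal S_t)^{1/8}\le C$. The same holds if $C_*$ in \eqref{eq:cell} is replaced by a larger constant.
\end{lem}
\begin{proof}
It suffices to show that, for each $k\ge1$, at most $Ck^2$ grid points have $\Prb_t(\mathcal S_t)\ge e^{-k^2}$. We may assume $k\le c\sqrt N$. Let $t,t'$ be two such points. By Gaussian concentration, some $g$ lies within distance $Ck$ of both $\mathcal S_t-a_t$ and $\mathcal S_{t'}-a_{t'}$. At $h=a_t+g$ and $h'=a_{t'}+g$, the first three quantities in \eqref{eq:cell} are $O(k)$ and the last two are at least $cN$.

Mark quantities at $(t',h')$ by primes. Put $p=1/t_1$, $q=1/t_2$, $\delta=|p'-p|+|q'-q|$ and $d=u'-u=w'-w$. Since $p'u'-pu=p'x'-px$ and $q'w'-qw=q's'-qs$,
\[
\Gamma:=-\ip{p'u'-pu}{q'w'-qw}=pq'\ip x{s'}+p'q\ip{x'}s\ge0 .
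\]
Expanding around the midpoints gives
\begin{align*}
-\Gamma={}&\tfrac12(pq'+p'q)\|d\|^2+\tfrac14(p+p')(q'-q)(\|w'\|^2-\|w\|^2)\\
&+\tfrac14(q+q')(p'-p)(\|u'\|^2-\|u\|^2)+\tfrac12(p'-p)(q'-q)(\ip uw+\ip{u'}{w'}).
\end{align*}
Thus $\Gamma+\|d\|^2\le Ck\sqrt N\delta$. Also $p'\ip ds+(p'-p)\ip us=p'\ip{x'}s\in[0,C\Gamma]$, and $|\ip us|=\ip{\bar x}s\ge cN$. Together with the dual estimate, this gives $N\delta\le C\Gamma+C\sqrt N\|d\|$. Hence $\delta\le Ck/\sqrt N$, which proves the count.
\end{proof}

H\"older's inequality with exponents $8,8,4/3$ now gives, for any measurable sets $\mathcal N_t\subset\mathbf E$,
\begin{equation}\label{eq:holder}
\sum_t\E_t[\omega_t1_{\mathcal N_t}]\le C\sqrt N\max_t\Big(\Prb_t(\mathcal N_t)^{3/4}\sup_{\mathcal N_t}p_m\Big).
\end{equation}

\section{Quadratic growth at a Gaussian point}\label{sec:growth}
In this section we fix $t\in\mathcal T$ and study the Gaussian model. We first single out the points $h=a_t+g$ around which the projection behaves typically at every scale.

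\subsection{Regular points and persistent curvature}
Call $(g,g')$ \emph{typical} if $J$ exists at $h=a_t+g$ and each of the following has absolute value at most $C\Lambda$:
\begin{gather*}
\|g\|^2-N,\quad\|g'\|^2-N,\quad\sqrt N(\|u\|-\E_t\|u\|),\quad\sqrt N(\|w\|-\E_t\|w\|),\quad\tr J-\ip gu,\\
\ip{g'}{Jg'}-\tr J,\quad\ip{Jg'}{(I-J)g'}-\curv(h),\quad\ip{g'}q,\quad\ip{Jg'}q\qquad(q=u,w,\bar x,\bar s).
\end{gather*}
For $C$ large, a pair is typical with probability at least $1-N^{-3}$. Only the bound on $\tr J-\ip gu$ is not standard. For $|r|\le1/2$ the map $g\mapsto g+ru$ is injective, so a change of variables gives
\[
\E\big[\det(I+rJ)\exp(-r\ip gu-r^2\|u\|^2/2)\big]\le1 .
\]
We have $\log\det(I+rJ)\ge r\tr J-r^2N$, and $\|u\|^2\le CN$ when $\|g\|\le2\sqrt N$. Markov's inequality with $r=\pm\epsilon_N$ gives the bound. Everything below remains valid if typicality includes one more condition on $h$ that has probability at least $1-N^{-3}$.

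Call $(g,g')$ \emph{regular} if it is typical and, for every $\theta>0$, the pair $(g_\varphi,g'_\varphi)$ is typical for all but a fraction $1/N$ of $\varphi\in[0,\theta]$. Call $h$ \emph{regular} if $(g,g')$ is regular with probability at least $3/4$ over $g'$. By (F2) and Markov's inequality,
\begin{equation}\label{eq:irregular}
\Prb_t(h\text{ is not regular})\le CN^{-2}.
\end{equation}
The \emph{persistent curvature} $\chi(h)$ of a regular point is the largest $\chi\geq0$ such that, with probability at least $1/2$ over $g'$,
\begin{equation}\label{eq:good}
(g,g')\text{ is regular}\quad\text{and}\quad\int_0^\theta\curv(a_t+g_\varphi)\,d\varphi\ge\theta\chi\ \text{ for all }\theta\in(0,1].
\end{equation}
Note that $\chi(h)\le N/4$. Apply the second part of (F2) to $D=\{\curv(h)\ge k\}$, and then Markov's inequality. This gives
\begin{equation}\label{eq:density}
\Prb_t\big(h\text{ is regular},\ \curv(h)\ge k,\ \chi(h)<\vartheta k\big)\le4\vartheta\qquad(k,\vartheta>0).
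\end{equation}

\subsection{Growth at all scales}
The next proposition is the central estimate. When $W=\range A^\top$, its left-hand sides are comparable to the primal and dual augmented Lagrangian gaps of \cite{DLY} with parameter $\beta=\eta$, after the dual gap is minimized over $y$.

\begin{prop}[Quadratic growth]\label{prop:growth}
There are $c,C$ with the following property. Let $h\in\mathcal S_t$ be regular with $\chi(h)\ge C\Lambda$. Put $x=x(h)$, $s=s(h)$ and $\eta=c\chi(h)/N$. With probability at least $1-N^{-6}$ over $V$, every $v$ with $\|v\|\le\sqrt N$ satisfies
\begin{align}
\ip sv+\eta^{-1}\|P_Wv\|^2&\ge\eta\|v\|^2&&\text{if }x+v\in\K,\label{eq:qgp}\\
\ip xv+\eta^{-1}\|P_W^\perp v\|^2&\ge\eta\|v\|^2&&\text{if }s+v\in\K^*.\label{eq:qgd}
\end{align}
\end{prop}

The idea is that each rotated point supplies a valid inequality $\ip{s_\theta}{x+v}\ge0$, and $\theta$ can be matched to the length of $v$. Here and below, a subscript $\theta$ or $\varphi$ denotes evaluation at $a_t+g_\theta$ or $a_t+g_\varphi$. The following lemma describes the rotated point.

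\begin{lem}\label{lem:circle}
Let $h\in\mathcal S_t$ and assume \eqref{eq:good}. For $\theta\in(0,1]$ put
\[
\sigma=\sin\theta,\quad e=u_\theta-u\cos\theta,\quad f=w_\theta-w\cos\theta=e-\sigma g',\quad\Gamma=\ip x{s_\theta}+\ip{x_\theta}s .
\]
Then
\[
\|e\|^2=\sigma^2m-\Gamma\cos\theta+O(\sigma^2\Lambda),\qquad|\ip fu|\le\Gamma+C\sigma\Lambda,\qquad\Gamma\ge\sigma^2(c\chi-C\Lambda).
\]
\end{lem}
\begin{proof}
Since $h\in\mathcal S_t$ and $(g,g')$ is typical, $\E_t\|u\|$ and $\E_t\|w\|$ are within $O(\sqrt{\log N})$ of $\sqrt m$ and $\sqrt{N-m}$. Hence at each typical angle
\begin{equation}\label{eq:along}
\ip{u_\varphi}{w_\varphi}=O(\Lambda),\qquad\ip{u_\varphi}{g_\varphi}=m+O(\Lambda),\qquad\|u_\varphi+w_\varphi\|^2=N+O(\Lambda),
\end{equation}
and $\tr J_\varphi=m+O(\Lambda)$. The functions in \eqref{eq:along} are $O(N)$-Lipschitz in $\varphi$, so \eqref{eq:along} holds on all of $[0,1]$. At typical angles, $\dot u_\varphi=J_\varphi g'_\varphi$ and $\dot w_\varphi=(J_\varphi-I)g'_\varphi$. At almost every other angle these derivatives have norm $O(\sqrt N)$. Those angles have measure at most $\theta/N$ in $[0,\theta]$, so they are absorbed by the error terms below.

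For the first claim, $\Gamma=-\ip{u_\theta-u}{w_\theta-w}$ gives
\[
\ip ef=-\Gamma\cos\theta+(1-\cos\theta)\big(\ip{u_\theta}{w_\theta}-\ip uw\cos\theta\big)=-\Gamma\cos\theta+O(\sigma^2\Lambda).
\]
At typical angles, $\frac d{d\varphi}\ip{u_\varphi}{g'_\varphi}=\ip{J_\varphi g'_\varphi}{g'_\varphi}-\ip{u_\varphi}{g_\varphi}=O(\Lambda)$. As $g'=\sigma g_\theta+g'_\theta\cos\theta$, we obtain
\[
\ip e{g'}=\sigma\ip{u_\theta}{g_\theta}+\big(\ip{u_\theta}{g'_\theta}-\ip u{g'}\big)\cos\theta=\sigma m+O(\sigma\Lambda).
\]
The claim follows from $\|e\|^2=\sigma\ip e{g'}+\ip ef$.

For the second claim, write $\ip fu=\ip{s_\theta}x-\ip{w_\theta-w}{\bar x}+(1-\cos\theta)\ip wu$. The first term lies in $[0,\Gamma]$, and $\ip{\dot w_\varphi}{\bar x}=O(\Lambda)$ at typical angles.

For the third claim, put $R_\varphi=u_\varphi+w_\varphi$, so that $4\Gamma=\|g_\theta-g\|^2-\|R_\theta-R_0\|^2$. At typical angles,
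\[
\|\dot R_\varphi\|^2=N-4\curv(a_t+g_\varphi)+O(\Lambda),\qquad\ip{R_\varphi}{\dot R_\varphi}=O(\Lambda).
\]
Thus $\|R_\theta\|-\|R_0\|=O(\theta\Lambda/\sqrt N)$. The angle $\psi$ between $R_0$ and $R_\theta$ satisfies
\[
\psi\le\int_0^\theta\frac{\|\dot R_\varphi\|}{\|R_\varphi\|}\,d\varphi\le\theta(1-2\chi/N+C\epsilon_N).
\]
By the law of cosines, $4\Gamma=2N(\cos\psi-\cos\theta)+O(\theta^2\Lambda)\ge\theta^2(c\chi-C\Lambda)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
We prove \eqref{eq:qgp}. Inequality \eqref{eq:qgd} follows by exchanging $(\K,h,u,m,V)$ with $(\K^*,-h,w,N-m,Z\cap V^\perp)$. Write $\chi=\chi(h)$. The constant in $\eta$ will be chosen small, and the constant in $\chi\ge C\Lambda$ will be chosen last. In particular, $\eta\ge N^{-1/2}$.

\paragraph{Reduction to flat directions} Let $x+v\in\K$ and $0<\ell=\|v\|\le\sqrt N$. Then $\ip sv\ge0$. Call $v$ \emph{flat} if $\ip sv\le\eta\ell^2$ and $|\ip{\tilde w}v|\le\eta\ell\|\tilde w\|$. All other $v$ satisfy \eqref{eq:qgp}. It therefore suffices to prove $\|P_Vv\|\ge\eta\ell$ for flat $v$.

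Write a flat vector as $v=v^\perp+\alpha u$ with $v^\perp\perp u$, so $|\alpha|\le C\ell/\sqrt N$. Since $|\ip su|=\ip s{\bar x}\ge cN$, flatness gives $|\alpha|\sqrt N\le C(\eta\ell+\|v^\perp\|)$. For small $\eta$ we conclude that
\begin{equation}\label{eq:flat}
\|v^\perp\|\ge c\ell,\qquad|\ip wv|\le C\eta\ell\sqrt N,\qquad\|P_Zv-v^\perp\|\le C\eta\ell .
\end{equation}

\paragraph{Testing against a rotated point} Assume \eqref{eq:good}. Since $s_\theta=s+f-(1-\cos\theta)w$ and $\ip sx=0$,
\[
0\le\ip{s_\theta}{x+v}=\ip{s_\theta}x+\ip sv+\ip{e-\sigma g'}{v^\perp}+\alpha\ip fu-(1-\cos\theta)\ip wv .
\]
Choose $\theta$ so that $\sigma=c_1\ell/\sqrt N$, with $c_1\le1/2$. Lemma~\ref{lem:circle} and \eqref{eq:flat} give, with $C$ independent of $c_1$,
\[
\sigma\ip{g'}{v^\perp}\le\|e\|\|v^\perp\|+C\Gamma+\frac{C\sigma\ell\Lambda}{\sqrt N}+C\eta\ell^2,\qquad
\|e\|\le\sigma\sqrt m-\frac{\Gamma}{4\sigma\sqrt m}+\frac{C\sigma\Lambda}{\sqrt N}.
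\]
We have $\|v^\perp\|/(4\sigma\sqrt m)\ge c/c_1$. Fix $c_1$ so small that the total coefficient of $\Gamma$ is at most $-1$. Insert the lower bound on $\Gamma$, divide by $\sigma\ell$, and use \eqref{eq:flat} to replace $v^\perp$ by $P_Zv$. With $T=\{P_Zv/\|v\|:v\text{ flat}\}$, the result is
\begin{equation}\label{eq:width}
\sup_{q\in T}\big(\ip{g'}q-\sqrt m\|q\|\big)\le\frac{-c\chi+C\Lambda+C\eta N}{\sqrt N}\le-\frac{c_2\chi}{\sqrt N}.
\end{equation}
Here $c_2$ does not depend on the constant in $\eta$, once that constant is small.

\paragraph{Gaussian comparison} The set $T$ lies in the unit ball of $Z$ and does not depend on $g'$. Inequality \eqref{eq:width} holds with probability at least $1/2$, and its left side is $1$-Lipschitz in $g'$. After adding $C\sqrt{\log N}$ to the right side, it holds with probability $1-N^{-7}$.

Apply (F1) on $Z$ with $k=m-1$. Outside an event of probability $CN^{-7}$, every $q\in T$ satisfies $3\|P_Vq\|\ge(c_2\chi-C\Lambda)/N\ge3\eta$. This proves \eqref{eq:qgp}.
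\end{proof}

\subsection{A direction of slow growth}
\begin{prop}\label{prop:slow}
Let $h\in\mathcal S_t$ be regular, and suppose $\delta=(\curv(h)+\Lambda)/N$ is below a small constant. Put $H=J^{-1}-I$ on $\range J$. With probability at least $1-N^{-6}$ over $V$, some unit vector $v\in\range J$ has $\|P_Wv\|\le C\delta$ and $\ip v{Hv}\le C\delta$.
\end{prop}
\begin{proof}
At least $\tr J-2\curv(h)$ eigenvalues of $J$ are at least $1/2$, and $\tr J=m+O(\Lambda)$. So the span of their eigenvectors contains a subspace $L\subset Z$ of dimension $m-d$, where $d=\lceil C\delta N\rceil\le m/4$. The compression of $H$ to $L$ has norm at most $1$ and trace at most $4\curv(h)$.

Write $V=\range G^\top$ with $G$ Gaussian on $Z$, and extend $L$ to an $(m-1)$-dimensional subspace of $Z$. By (F3), the extension contains a $d$-dimensional subspace on which $\|Gv\|\le C\delta\|v\|$. That subspace meets $L$ nontrivially. Hence the lowest right singular vector $v$ of $G|_L$ satisfies $\|P_Wv\|=\|P_Vv\|\le C\|Gv\|\le C\delta$.

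Up to sign, $v$ is uniform on the unit sphere of $L$. Concentration on the sphere gives $\ip v{Hv}\le C\curv(h)/N+C\epsilon_N$ with the required probability.
\end{proof}

\section{Global error bounds and linear convergence}\label{sec:main}
We now state the two main theorems. Both are proved from one two-sided estimate, and we then derive iteration bounds.

\begin{thm}[Local-to-global principle]\label{thm:ltg}
Under Assumption~\ref{ass:model}, there is $C=C(\tau,M)$ such that for every $\vartheta\in(0,1)$ each of the following holds with probability at least $1-C\vartheta^{3/4}-C/N$.
\begin{enumerate}
\item[(a)] For fixed $m$, $\ \gb\ge\vartheta\gl^2-C\sqrt{\log N/N}$.
\item[(b)] For $m$ uniform on the integers in $[\tau N,(1-\tau)N]$, $\ \gb\ge\vartheta\gl/\log N-C\sqrt{\log N/N}$.
\end{enumerate}
\end{thm}

\begin{thm}[Order of the error-bound constants]\label{thm:order}
Under Assumption~\ref{ass:model}, there are $c,C$ depending only on $\tau,M$ with the following property. Let $0\le\kappa_1\le\kappa_2$. Suppose that for each $t\in[1/C,C]^2$, with probability at least $1-N^{-3}$, the point $h=t_1x^\circ-t_2s^\circ+g$ satisfies
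\begin{equation}\label{eq:curved}
\tfrac\tau2N\le\tr J(h)\le(1-\tfrac\tau2)N\quad\Longrightarrow\quad\kappa_1N\le\curv(h)\le\kappa_2N .
\end{equation}
Then, with probability at least $1-C/N$,
\[
c\kappa_1-C\sqrt{\log N/N}\le\gb\le\gl\le C\kappa_2+C\sqrt{\log N/N}.
\]
\end{thm}

\subsection{Proofs of Theorems~\ref{thm:ltg} and~\ref{thm:order}}
\begin{prop}\label{prop:twosided}
Let $\mathcal N_t\subset\mathbf E$ be measurable. Outside an event of probability $C/N+C\sum_t\E_t[\omega_t1_{\mathcal N_t}]$, there are $t\in\mathcal T$ and a regular $h\in\mathcal S_t\setminus\mathcal N_t$ with
\begin{equation}\label{eq:twosided}
c\chi(h)/N-C\epsilon_N\le\gb\le\gl\le C\curv(h)/N+C\epsilon_N .
\end{equation}
\end{prop}
\begin{proof}
Let $\mathcal B_t$ contain the pairs $(h,V)$ for which $h\in\mathcal N_t$, or $h$ is not regular, or one of Propositions~\ref{prop:growth} and~\ref{prop:slow} applies and its conclusion fails. By \eqref{eq:holder} and \eqref{eq:irregular}, the last two cases contribute at most $C\sqrt N(N^{-3/2}+N\cdot N^{-3})\le C/N$ in Proposition~\ref{prop:transfer}.

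We may thus assume that $\Omega$ holds and that $A$ has a representation with $(h,V)\notin\mathcal B_t$. We work with the rescaled program, for which $x_\star=x(h)$ and $s_\star=s(h)$ are optimal.

\paragraph{Lower bound} We may assume $\chi(h)\ge C\Lambda$. Put $\psi(\ell)=\ell\min\{\ell,\sqrt N\}$. The left sides of \eqref{eq:qgp} and \eqref{eq:qgd} are convex and vanish at $0$. So both inequalities hold without the restriction $\|v\|\le\sqrt N$ if the right side is replaced by $\eta\psi(\|v\|)$.

Let $r=(r_1,r_2)\in\mathcal F(x,y)$. There is $s\in\K^*$ with $\ip xs=0$ such that the differences from the optimal triple satisfy $\Delta s=A^\top\Delta y-r_1$ and $A\Delta x=-r_2$. With $D=\|(\Delta x,\Delta y)\|$,
\[
\ip{s_\star}{\Delta x}+\ip{x_\star}{\Delta s}=-\ip{\Delta x}{\Delta s}=\ip{r_1}{\Delta x}+\ip{r_2}{\Delta y}\le\|r\|D .
\]
Also $\|P_W\Delta x\|+\|P_W^\perp\Delta s\|\le C\|r\|$.

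Suppose $D>0$ and $\|r\|\le c_3\eta\min\{D,\sqrt N\}$ with $c_3$ small. Since $\|\Delta y\|\le C(\|\Delta s\|+\|r\|)$, we have $\max\{\|\Delta x\|,\|\Delta s\|\}\ge cD$. Adding the two growth inequalities gives
\[
c\eta\psi(D)\le\|r\|D+C\|r\|^2/\eta\le(c_3+Cc_3^2)\eta\psi(D).
\]
This is impossible for small $c_3$. Hence the solution is unique and $\gb\ge c_3\eta$.

\paragraph{Upper bound} Varying $y$ alone shows $\gl\le3$, so we may assume that Proposition~\ref{prop:slow} applies. Let $Q$ be the projection onto $\range J$. On $\range J$, the operator $H+\delta^{-1}QA^\top A$ then has a unit eigenvector $v$ with eigenvalue $\nu\le C\delta$. In particular, $\|Av\|^2\le\delta\nu\le C\delta^2$.

Put $q=Av/\delta$ and $d=v+Hv-(I-Q)A^\top q$. Then $Jd=v$ and $A^\top q+(I-J)d=\nu v$. Consider the point $(x(h+\varepsilon d),\ y_\star+\varepsilon q)$ with the normal vector $-s(h+\varepsilon d)$. There $\mathcal F$ contains $\varepsilon(\nu v,-Av)+o(\varepsilon)$, and the distance to the solution is at least $\varepsilon-o(\varepsilon)$. Hence $\gl\le C\delta$.
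\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ltg}]
(a) For $j\ge1$, let $\mathcal N_t^j$ be the set of regular $h$ with $2^{-j}N\le\curv(h)<2^{1-j}N$ and $\chi(h)<\vartheta4^{-j}N$. By \eqref{eq:pm}, \eqref{eq:holder} and \eqref{eq:density},
\[
\sum_j\sum_t\E_t[\omega_t1_{\mathcal N^j_t}]\le C\sum_j2^{j/2}(\vartheta2^{-j})^{3/4}\le C\vartheta^{3/4}.
\]
Take $\mathcal N_t=\bigcup_j\mathcal N_t^j$. A regular point outside $\mathcal N_t$ has $\chi(h)/N\ge\frac\vartheta4(\curv(h)/N)^2$. So \eqref{eq:twosided} gives $\gb\ge c\vartheta\gl^2-C\epsilon_N$. Rescaling $\vartheta$ proves (a).

(b) Regularity and $\chi$ do not depend on $m$. Let $\mathcal N_t$ be the set of regular $h$ with $\curv(h)\ge1$ and $\chi(h)<\vartheta\curv(h)/\log N$. Summing \eqref{eq:density} over $O(\log N)$ dyadic levels gives $\Prb_t(\mathcal N_t)\le C\vartheta$.

Let $\mathcal U_t$ be the union of the cells $\mathcal S_t$ over all admissible $m$. It is covered by $O(\sqrt N)$ cells with a larger constant, taken at values of $m$ spaced about $\sqrt N$ apart. Lemma~\ref{lem:cells} gives $\sum_t\Prb_t(\mathcal U_t)^{1/8}\le C\sqrt N$. Since $\sum_mp_m\le1$, H\"older's inequality bounds the average over $m$ of $\sum_t\E_t[\omega_t1_{\mathcal N_t}]$ by
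\[
CN^{-1/2}\sum_t\Prb_t(\mathcal U_t)^{1/8}\,\Prb_t(\mathcal N_t)^{3/4}\le C\vartheta^{3/4}.
\]
Conclude from \eqref{eq:twosided} as before. If $\curv(h)<1$, then $\gl\le C\epsilon_N$ and the claim is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Add \eqref{eq:curved} to the definition of a typical pair. Let $h\in\mathcal S_t$ and let $(g,g')$ be regular. The proof of Lemma~\ref{lem:circle} shows that $\tr J_\varphi=m+O(\Lambda)$ at typical angles, so the curvature there lies in $[\kappa_1N,\kappa_2N]$. Every regular $h\in\mathcal S_t$ therefore has $\chi(h)\ge\kappa_1N/2$ and $\curv(h)\le\kappa_2N$. Apply Proposition~\ref{prop:twosided} with $\mathcal N_t=\emptyset$.
\end{proof}

\subsection{Linear convergence of PDHG and ADMM}
Fix $\rho=1/4$. Both methods iterate the map $\mathsf T(x,y)=(x^+,y^+)$ given by
\[
x^+=\operatorname{proj}_\K\big(x-\rho(s^\circ+A^\top y)\big),\qquad y^+=y+B\big(A(2x^+-x)-b\big),
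\]
with $B=\rho I$ for PDHG and $B=(\rho AA^\top)^{-1}$ for ADMM. A \emph{Halpern epoch} of length $k$ computes $z^j=\frac j{j+1}\mathsf Tz^{j-1}+\frac1{j+1}z^0$ for $j=1,\dots,k$ and restarts from $\mathsf Tz^k$. The argument below follows \cite{DLY}, with $\gb$ in place of their local constant.

\begin{cor}\label{cor:alg}
Suppose $\Omega$ holds, $\gb\ge\gamma>0$, and $\|z^0-z_\star\|\le R\sqrt N$ with $R\ge1$. Then
\[
\|\mathsf T^kz^0-z_\star\|\le C\exp(-c\gamma^2k/R^2)\,\|z^0-z_\star\|\qquad\text{for all }k\ge0,
\]
and each Halpern epoch of length at least $CR/\gamma$ halves the distance to $z_\star$. For $z^0=0$ one may take $R=C$.
\end{cor}
\begin{proof}
Let $P=\left(\begin{smallmatrix}I/\rho&-A^\top\\-A&B^{-1}\end{smallmatrix}\right)\succeq0$. Then $P(z-\mathsf Tz)\in\mathcal F(\mathsf Tz)$, so $\mathsf T$ is firmly nonexpansive in the seminorm $\|\cdot\|_P$. Moreover, $\|\mathsf Tz-z_\star\|\le C\|z-z_\star\|_P$. For PDHG this holds because $P\succeq I$. For ADMM, $\|z\|_P^2=\|x-\rho A^\top y\|^2/\rho$, the point $x^+$ is a nonexpansive function of $x-\rho A^\top y$, and the singular values of $A$ are at least $c$.

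Hence $z^k=\mathsf T^kz^0$ stays within $CR\sqrt N$ of $z_\star$. With $D_k=\|z^k-z_\star\|_P$,
\[
D_k^2-D_{k+1}^2\ge c\dist(0,\mathcal F(z^{k+1}))^2\ge c\gamma^2R^{-2}D_{k+1}^2 .
\]
This proves the first claim. In a Halpern epoch, $\|z^k-\mathsf Tz^k\|_P\le2D_0/(k+1)$, by \cite{Lieder} applied modulo $\ker P$. So $\gamma\min\{\|\mathsf Tz^k-z_\star\|,\sqrt N\}\le C\|z^0-z_\star\|/k$, which proves the second. The last claim follows from Lemma~\ref{lem:apriori}.
\end{proof}

\section{Presence of curvature in conic programming}\label{sec:cones}
In this section we check \eqref{eq:curved} for several families of cones. Constants may now also depend on $p$ and $\K_1$.

\begin{prop}\label{prop:cones}
Under Assumption~\ref{ass:model}, and for $N\ge C$, the hypothesis of Theorem~\ref{thm:order} holds in the following cases.
\begin{enumerate}
\item $\K=\mathbb S^n_+$, with $\kappa_1=c$ and $\kappa_2=1/4$.
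\item $\K=\{(r,v):N^{1/2-1/p}\|v\|_p\le r\}$ for a fixed $p\in(1,\infty)$ and $x^\circ=s^\circ=(\sqrt N,0)$, with $\kappa_1=c$ and $\kappa_2=1/4$.
\item $\K=\K_1^q\times\K_2$ with $q\ge\Lambda$, with $\kappa_1=cq/N$ and $\kappa_2=1/4$. Here $\K_2$ is any proper cone, and $\K_1$ is a fixed proper cone whose boundary has a $C^2$ piece with a nonzero principal curvature. The parts of $x^\circ,s^\circ$ in the first $q$ blocks must have norm at most $M\sqrt q$. If $\K_2$ is polyhedral, one may take $\kappa_2=Cq/N$.
\item $\K$ is polyhedral, with $\kappa_1=\kappa_2=0$.
\end{enumerate}
\end{prop}
\begin{proof}
\emph{1.} Let $\lambda_i$ be the eigenvalues of $h$. Those of $J$ are the divided differences of $\lambda\mapsto\lambda_+$ at $(\lambda_i,\lambda_j)$ for $i\le j$. Hence
\[
\curv(h)=\sum_{\lambda_i>0>\lambda_j}\frac{\lambda_i|\lambda_j|}{(\lambda_i+|\lambda_j|)^2}.
\]
The trace condition forces at least $\tau n/4$ eigenvalues of each sign. With exponentially high probability $\|h\|\le Cn$, so at most $\tau n/16$ eigenvalues exceed $C\sqrt n$ in modulus.

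By \cite[Theorem 1]{APSSS}, the expected number of eigenvalues in $[-2\delta\sqrt n,2\delta\sqrt n]$ is at most $C\delta n$, whatever the mean of $h$. Let $\phi$ be the trapezoidal function supported on this interval and equal to $1$ on its middle half. Then $h\mapsto\tr\phi(h)$ is $\delta^{-1}$-Lipschitz. For a small constant $\delta$, with probability $1-e^{-cN}$, at most $\tau n/16$ eigenvalues have modulus below $\delta\sqrt n$. The remaining pairs contribute at least $cn^2$.

\emph{2.} Write $h=(h_0,g_1,\dots,g_{N-1})$. Almost surely, the trace condition forces $h\notin\K\cup-\K^*$. The projection then satisfies $v_i+\mu\operatorname{sign}(v_i)|v_i|^{p-1}=g_i$ with a common multiplier $\mu>0$. Up to a matrix of bounded rank, $J$ is diagonal with entries $(1+(p-1)(|g_i/v_i|-1))^{-1}$. These entries determine $\tr J$ and $\curv(h)$ up to $O(1)$.

With probability $1-e^{-cN}$, all but $\tau N/8$ of the $|g_i|$ lie in $[c,C]$. The corresponding entries tend uniformly to $1$ as $\mu\to0$ and to $0$ as $\mu\to\infty$. So the trace condition confines $\mu$ to a fixed compact subset of $(0,\infty)$. There these entries are bounded away from $0$ and $1$.

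\emph{3.} Curvature is nonnegative and additive over factors. For $\K_1$ it is at least $c$ on some open ball. At least $q/2$ of the first $q$ blocks of $h$ have a mean of norm at most $C$. Each of these falls in that ball independently with probability at least $c$. Chernoff's bound gives $\curv(h)\ge cq$ with probability $1-e^{-cq}$. A polyhedral factor has zero curvature, which gives the upper bound and also case 4.
\end{proof}

Case 3 includes second-order cones of fixed dimension at least three, the exponential cone, and every three-dimensional power cone. It applies even though QFV fails on some faces of power cones \cite{DLY}.

Theorem~\ref{thm:order} and Corollary~\ref{cor:alg} now give the following with probability $1-C/N$. In cases 1 and 2, and in case 3 with $q$ proportional to $N$, PDHG and ADMM reach relative accuracy $\epsilon$ from the origin in $O(\log(1/\epsilon))$ iterations, with a constant independent of $N$. In case 3 with $q\ge C\Lambda$, their restarted versions need $O((N/q)\log(1/\epsilon))$ iterations. If in addition $\K_2$ is polyhedral, then $\gl$ and $\gb$ are both of order $q/N$.

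\section{Conclusions}\label{sec:conclusion}
For well-centered conic programs with a proportional number of Gaussian constraints, a good local error bound extends to the scale of the solution. When the curvature statistic has a well-defined order above $\sqrt{N\log N}$, that order determines both error-bound constants.

The results have three limitations. First, the additive term $\sqrt{\log N/N}$ makes the lower bounds uninformative for nearly polyhedral cones. Second, we do not know whether the square in Theorem~\ref{thm:ltg}(a) is needed for fixed $m$. Third, the proofs use the Gaussian law of $A$ and the proportional regime, so they do not cover sparse or structured constraints.

\end{document}
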